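# Estimation of a Gaussian under Unknown Convex Truncation: The Exponent Is One Third

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a $d$-dimensional Gaussian from samples truncated to an unknown convex set of constant probability. The best previous algorithms use $d^{\sqrt d\,\mathrm{poly}(1/\varepsilon)}$ samples to reach total variation error $\varepsilon$. To our knowledge, no superpolynomial lower bound was known. We show that the sample complexity at any sufficiently small fixed accuracy is $\exp(d^{1/3+o(1)})$. With $L=\log(1/\varepsilon)$, we give an algorithm for arbitrary mean and covariance that uses $\exp(O(d^{1/3}(L\log d)^{2/3}+L))$ samples and time. We also prove that every estimator needs $\exp(\Omega(d^{1/3}L^{2/3}+L))$ samples, even when the covariance is known. The two exponents agree up to a factor $(\log d)^{2/3}$, uniformly in the accuracy. Thus the Gaussian cannot be estimated from polynomially many samples, but estimating it is strictly easier than learning the convex set.

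## 1 Introduction

Truncated estimation is the task of recovering a distribution when only the samples that fall in a survival set are recorded [5]. It arises whenever an instrument has a detection limit or a study has an admission rule. Its basic high-dimensional form asks for the mean and covariance of a Gaussian on $\mathbb R^d$. If the survival set has constant probability and is given by a membership oracle, this takes polynomial time [6].

The problem is much harder when the set is unknown, and it is unsolvable if the set is unrestricted [6]. Polynomial-time algorithms are available for halfspaces and axis-aligned boxes [16, 17], and for sets whose boundary lies in the zero set of a polynomial of bounded degree [21]. For sets of Gaussian surface area $\Gamma$, Kontonis, Tzamos, and Zampetakis [14] obtained complexity $d^{\Gamma^2\mathrm{poly}(1/\varepsilon)}$ under a restriction on the covariance. Lee, Mehrotra, and Zampetakis [16] removed that restriction.

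Convex sets are a central case, since they include every survival rule defined by linear constraints. They satisfy $\Gamma=O(d^{1/4})$, and this bound is attained [2, 19]. The resulting complexity is $d^{\sqrt d\,\mathrm{poly}(1/\varepsilon)}$. Neighboring results give conflicting indications of whether it can be improved. Learning a convex set under a known Gaussian requires $2^{\Omega(\sqrt d)}$ examples [13], whereas detecting convex truncation of a known Gaussian requires only $O(d)$ samples [8]. The lower bounds for parameter estimation in [9, 14] use nonconvex sets. They leave open the whole range between $\mathrm{poly}(d)$ and $\exp(\tilde O(\sqrt d))$.

There are two obstacles to closing this gap. First, the general algorithms approximate the survival set on the way to the parameters, so they inherit the exponent $\sqrt d$. Second, a lower bound needs two convex truncations that cancel the density ratio of two different Gaussians with exponentially small error. Random polytopes can hide their facets, but their survival probability depends on the norm of the sample, and this dependence can be observed.

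We overcome the first obstacle with a radial weight function. Weighting and rescaling the data dilates the survival set while changing the Gaussian only slightly. After a random dilation by a factor of at most $1+\delta$, a convex set behaves as if its surface area were $O(\delta^{-1/2})$. The dilation costs a factor $\exp(O(\delta^2d))$, and the new instance costs $d^{O(1/\delta)}$ at fixed accuracy. These costs balance near $\delta=d^{-1/3}$. To obtain high accuracy, we fit the Gaussian only on a region that convexity certifies to lie almost entirely inside the survival set. We overcome the second obstacle with random convex sets whose facets are curved, so that the cancellation is exact on a spherical shell.

Section 2 describes the two weighting operations. Section 3 gives the assumptions and the main theorem. Section 4 deduces the theorem from a sequence of lemmas, and Section 5 concludes. The appendices prove all propositions and lemmas.

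## 2 Weighting of Truncated Data

We identify distributions with their densities. We write $\phi=N(0,I)$, $|x|$ for the Euclidean norm, and $g|K=g1_K/g(K)$.

### 2.1 Dilation by a Weight Function

For a density $p$ and $\lambda\in[1,2]$, define the density
$$
p_\lambda(x)\propto (p/\phi)(x/\lambda)\,\phi(x).
$$
Let $w_\lambda(x)=\exp(-(\lambda^2-1)|x|^2/2)$. If $X$ has density proportional to $pw_\lambda$, then $\lambda X$ has density $p_\lambda$. For a Gaussian $g$, the density $g_\lambda$ is again Gaussian, and
$$
(g|K)_\lambda=g_\lambda|\lambda K,\qquad g(x)\propto(g_\lambda/\phi)(\lambda x)\,\phi(x). \tag{1}
$$
Thus we can dilate $K$ without knowing it, and we can recover $g$ from $g_\lambda$.

We simulate one draw from $p_\lambda$ by *resampling*. Take $M$ fresh draws $X_i$ from $p$, select one with probability proportional to $w_\lambda(X_i)$, and multiply it by $\lambda$. Gaussian reweighting has been used for other purposes in clustering [3] and independent component analysis [1].

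### 2.2 Density Ratio Fitting on a Window

If $p=g|K$, then $p=1_Ke^{Q^*}\phi$, where
$$
Q^*=\log\frac{g}{g(K)\,\phi}
$$
is a quadratic, meaning a polynomial of degree at most two. For a set $S$, which we call a *window*, consider
$$
\mathcal L_S(Q)=\mathbb E_p\big[1_S\log(1+e^{-Q})\big]+\mathbb E_\phi\big[1_S\log(1+e^{Q})\big]. \tag{2}
$$
This is the noise-contrastive objective [10] with the weight $1_S$ attached to both distributions. As in weighted density ratio estimation [18], a common weight preserves both the ratio and the convexity of the objective, and misspecification matters only where the weight is not small. In particular, $Q^*$ minimizes (2) whenever $S\subseteq K$. A useful window must have little mass outside $K$, but it need not approximate $K$.

## 3 Non-asymptotic Analysis of Convex Truncation

### 3.1 Problem Setting

Let $d\ge2$ and $g=N(\mu,\Sigma)$ with $\Sigma\succ0$. We observe independent draws from $g|K$, where $\mu$, $\Sigma$, and $K$ are unknown. An estimator is *$\varepsilon$-accurate* if it returns a Gaussian $\hat g$ with $\mathrm{TV}(\hat g,g)\le\varepsilon$ with probability at least $2/3$, for every instance satisfying the assumptions below. Running time counts real-arithmetic operations, evaluations of elementary functions, and draws of standard random variables.

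*Notation.* We write $\|f\|_q$ for the norm in $L^q(\phi)$, $\|f\|=\|f\|_2$, and $\mathrm{sd}(f)=\|f-\mathbb E_\phi f\|$. The orthonormal Hermite polynomials are $h_\beta$. The number of them with degree at most $k$ is
$$
D_k=\binom{d+k}{k}\le\min\{(d+1)^k,\,2^{d+k}\}.
$$
The Ornstein–Uhlenbeck operator is $U_\rho f(y)=\mathbb E f(\rho y+\sqrt{1-\rho^2}\,Z)$, where $Z\sim\phi$. The outer layer of $K$ of width $s$ is
$$
\partial_sK=\{x:0<\mathrm{dist}(x,K)<s\}.
$$
The class $\mathcal G(B)$ consists of the Gaussians $N(m,V)$ for which $|m|$, $\|V-I\|_F$, and $\|V^{-1}-I\|_F$ are all at most $B$.

Positive constants $c,C$ may change between occurrences. They may depend on the parameters $\alpha,B,a,b$ in a statement, but never on $d$ or $\varepsilon$. In the proof of the main theorem, all these parameters depend only on $\alpha$.

### 3.2 Assumptions for the Survival Set

**Assumption 3.1 (Convexity).** The set $K\subseteq\mathbb R^d$ is closed and convex.

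Closedness costs nothing, because the boundary of a convex set has measure zero. We impose no condition on symmetry, smoothness, or the number of facets.

**Assumption 3.2 (Survival Probability).** We have $g(K)\ge\alpha$ for a known constant $\alpha\in(0,1)$.

This assumption is standard [6, 14, 16]. It permits the following normalization, which is essentially the initialization of [6].

**Proposition 3.3.** *Under Assumptions 3.1 and 3.2, center and whiten the data by the empirical mean and covariance of $Cd^2$ samples. In the new coordinates $0\in K$, and $g\in\mathcal G(C)$ with probability at least $0.99$.*

The proof is in Appendix B.1.

### 3.3 Effects of Dilation

The next two propositions give the cost and the benefit of a dilation.

**Proposition 3.4.** *Let $g\in\mathcal G(B)$ and $\lambda\in[1,2]$. Then $g_\lambda\in\mathcal G(C)$ and $\mathrm{TV}(g_\lambda,g)\le C(\lambda-1)$. If $g_\lambda(\lambda K)\ge a$, then resampling from $M$ draws of $g|K$ gives a distribution within*
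$$
C\exp\{C(\lambda-1)^2d\}/\sqrt M
$$
*of $g_\lambda|\lambda K$ in total variation.*

**Proposition 3.5.** *Let $g\in\mathcal G(B)$, let $K$ be closed and convex with $0\in K$, and let $\lambda$ be uniform on $[1,1+\delta]$, where $0<\delta\le1$. Then, for every $s>0$,*
$$
\mathbb E_\lambda\, g\big(\partial_s(\lambda K)\big)\le Cs/\sqrt\delta .
$$

The bound in Proposition 3.5 does not involve the dimension. Its proof follows Nazarov's division of the boundary according to the distance of the supporting hyperplane from the origin [19]. The distant part is controlled by the derivative of Gaussian volume under dilation, which is called convex influence in [7]. This derivative can be of order $\sqrt d$ at one scale, but its average over $[1,1+\delta]$ is at most $1/\delta$. The two propositions are proved in Appendices B.2 and B.3.

### 3.4 Main Theorem

**Theorem 3.6.** *Suppose that Assumptions 3.1 and 3.2 hold. There are $\varepsilon_0,c,C>0$, depending only on $\alpha$, such that the following statements hold for all $d\ge2$ and $0<\varepsilon\le\varepsilon_0$, with $L=\log(1/\varepsilon)$.*

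*(i) There is an $\varepsilon$-accurate estimator whose sample size and running time are at most*
$$
\exp\Big(C\big\{d^{1/3}(L\log d)^{2/3}+L\big\}\Big).
$$

*(ii) Every $\varepsilon$-accurate estimator has sample size at least*
$$
\exp\Big(c\big\{d^{1/3}L^{2/3}+L\big\}\Big).
$$
*This holds even if it is known that $\Sigma=I$ and $\mu\in\{4\varepsilon e_1,-4\varepsilon e_1\}$.*

Part (i) improves the exponent of [14, 16] in two ways. The power of the dimension falls from $1/2$ to $1/3$, and the factor $\mathrm{poly}(1/\varepsilon)$ becomes $\log^{2/3}(1/\varepsilon)$. The second improvement also relies on convexity. For nonconvex sets of bounded surface area, statistical query algorithms can require $d^{\mathrm{poly}(1/\varepsilon)}$ resources [9]. Part (ii) is information-theoretic and places no restriction on computation.

For the usual ranges of accuracy, the theorem takes a simpler form.

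**Corollary 3.7.** *Fix $\alpha$. If $\varepsilon\le\varepsilon_0$ is fixed or inverse polynomial in $d$, then the optimal sample size is $\exp(d^{1/3+o(1)})$, and an $\varepsilon$-accurate estimate can be computed in time $\exp(d^{1/3+o(1)})$.*

## 4 Proof Outline of Main Theorem

Sections 4.1–4.4 deduce part (i), and Section 4.5 deduces part (ii). The lemmas are proved in Appendices C and D. Every step of the algorithm uses fresh samples.

### 4.1 Reduction to a Thin Boundary Layer

Let $\zeta>0$ be a small constant, chosen in Section 4.4. Apply Proposition 3.3, draw $\lambda$ uniformly from $[1,1+\delta]$, and put $s=c_0\sqrt\delta$ with $c_0\le1$.

Since $0\in K$, we have $\lambda K\supseteq K$. Propositions 3.4 and 3.5 and Markov's inequality give, with probability at least $0.99$,
$$
g_\lambda(\lambda K)\ge\alpha-C\delta,\qquad g_\lambda\big(\partial_s(\lambda K)\big)\le Cc_0+C\delta .
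$$
Take $c_0$ and $\delta_0$ small in terms of $\alpha$ and $\zeta$, and require $\delta\le\delta_0$. After renaming $(g_\lambda,\lambda K)$ as $(g,K)$, we have
$$
g\in\mathcal G(B),\qquad g(K)\ge a:=\alpha/2,\qquad g(\partial_sK)\le\zeta, \tag{3}
$$
where $B$ depends only on $\alpha$. Until Section 4.4, we assume exact draws from this new $p=g|K$.

### 4.2 Initial Estimate

The first lemma turns a window into an estimate.

**Lemma 4.1.** *Let $g\in\mathcal G(B)$ and $p=g|K$. Suppose that*
$$
\phi(S\cap K)\ge b,\qquad \phi(S\setminus K)\le\xi,\qquad 0<\xi<1/2.
$$
*There is $R=R(B,b)$ with the following property. Form the empirical version of (2) from $Cd^2\xi^{-3}$ draws of each of $p$ and $\phi$, and let $\hat Q$ minimize it within $\xi$ over the quadratics with $\|Q\|\le R$. Then*
$$
\|\hat Q-Q^*\|\le C\xi^{1/4}
$$
*with probability at least $1-\xi$.*

We obtain a first window by $L^1$ polynomial regression [12], following the reduction from positive and unlabeled data in [16].

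**Lemma 4.2.** *There is $b=b(B,a)>0$ with the following property. For each $\xi_0\in(0,1/2)$, there are $\zeta,C_0>0$ depending only on $B,a,\xi_0$ such that, under (3), one can compute a window satisfying*
$$
\phi(S\cap K)\ge b,\qquad\phi(S\setminus K)\le\xi_0
$$
*with probability at least $0.99$. The window is a superlevel set of a polynomial of degree at most $k=\lceil C_0/s^2\rceil$. The sample size and running time are $(C_0^kD_k)^{O(1)}$.*

Apply Lemma 4.1 to this window and set
$$
\hat a=\Big(\int e^{\hat Q}\phi\Big)^{-1},\qquad \hat g=\hat a\,e^{\hat Q}\phi .
$$
We have $e^{\hat Q}\phi=e^{\hat Q-Q^*}g/g(K)$. By Lemma A.1(d), for any constant $\eta_0>0$ we can therefore choose $\xi_0\le0.01$ so that $\hat g$ is Gaussian and
$$
\mathrm{TV}(\hat g,g)\le\eta_0,\qquad |\hat a/g(K)-1|\le0.01 . \tag{4}
$$
The number $\hat a$ stays fixed from now on.

### 4.3 Refinement

Suppose that $\mathrm{TV}(\hat g,g)\le\eta\le\eta_0$. We show how to halve this bound. For this round, use affine coordinates in which $\hat g=\phi$.

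If $\rho y\notin K$, then $K$ lies on one side of a hyperplane through $\rho y$. Hence convexity gives
$$
U_\rho1_K(y)>1/2\quad\Longrightarrow\quad y\in\rho^{-1}K. \tag{5}
$$
The Hermite expansion of $U_\rho1_K$ converges geometrically, so this function can be estimated much more accurately than $1_K$ at a given degree. From draws $X_1,\dots,X_n$ of $p$, define
$$
\hat v=\hat a\sum_{|\beta|\le k}\rho^{|\beta|}\Big(\frac1n\sum_{i=1}^nh_\beta(X_i)\Big)h_\beta,\qquad S=\{\hat v>0.7\}. \tag{6}
$$

**Lemma 4.3.** *Suppose that (3) holds before the change of coordinates, that $\hat a$ satisfies (4), and that $\mathrm{TV}(\hat g,g)\le\eta$. Let $\zeta$ and $\eta$ be sufficiently small in terms of $B,a$. For suitable $c_1\le1/2$ and $C$, take*
$$
\rho=1-c_1s^2,\qquad k=\lceil Cs^{-2}\log(1/\eta)\rceil,\qquad n=\lceil C^kD_k\eta^{-7}\rceil.
$$
*Then, with probability at least $1-\eta$, the window (6) satisfies*
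$$
\phi(S\cap\rho^{-1}K)\ge a/4,\qquad \phi(S\setminus\rho^{-1}K)\le C\eta^6 .
$$

This window is adapted to $\rho^{-1}K$, so we dilate again, now by $\lambda'=1/\rho$. Lemma A.1(e) shows that $g\in\mathcal G(1)$ in the present coordinates. Thus $g_{\lambda'}\in\mathcal G(C)$. Since $\phi(\lambda'K)\ge a/4$, Lemma A.1(b) gives $g_{\lambda'}(\lambda'K)\ge c$.

Apply Lemma 4.1 to $g_{\lambda'}|\lambda'K$, with the window $S$ and $\xi=C\eta^6$. By Proposition 3.4, the entire sample it needs can be simulated within total variation $\eta$ from $(d/\eta)^{O(1)}\exp(Cs^4d)$ draws of $p$. Let $\hat Q$ be its output, and define
$$
\hat g^{\rm new}(x)\propto e^{\hat Q(\lambda'x)}\phi(x).
$$
The substitution $x\mapsto\lambda'x$ multiplies the standard deviation of a quadratic by at most $4$. Therefore (1), Lemma 4.1, and Lemma A.1(d) give
$$
\mathrm{TV}(\hat g^{\rm new},g)\le C\eta^{3/2}\le\eta/2,
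$$
provided that $\eta_0$ is small. The round fails with probability at most $3\eta$. The next round starts again from the instance (3), so these dilations do not accumulate.

### 4.4 Sample Size and Running Time

Choose the constants in the order $\eta_0\le0.01$, $\xi_0$, $\zeta$, and finally $c_0,\delta_0$. Run the refinement with $\eta=\eta_0,\eta_0/2,\dots$ until the error is at most $c\varepsilon$. This takes $O(L)$ rounds.

Next, undo the dilation of Section 4.1 by the second formula in (1). By Lemma A.1(e) and (d), this increases the error by at most a constant factor. Undoing the affine normalization preserves total variation. The final error is therefore at most $\varepsilon$.

All polynomial degrees are at most $k=\lceil CL/\delta\rceil$. The number of draws from the instance (3) is consequently at most
$$
n_1=(C^kD_k)^{O(1)}\exp(C\delta^2d).
$$
Simulate each of them from $Cn_1^2\exp(C\delta^2d)$ original samples. By Proposition 3.4, the total simulation error is at most $0.01$.

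Each optimization step minimizes a convex Lipschitz function over a Euclidean ball. Its Lipschitz constant is bounded by empirical averages of the norm of a Hermite feature vector. By (11) below and Markov's inequality, all these constants are polynomial in $n_1$, except with total probability $0.01$. The projected subgradient method then runs in time polynomial in $n_1$.

The failure probabilities sum to less than $1/3$. The logarithm of the total cost is at most
$$
C\big(\delta^2d+k+\log D_k\big).
$$
If $(L\log d/d)^{1/3}\le\delta_0$, take $\delta=(L\log d/d)^{1/3}$ and use $\log D_k\le k\log(d+1)$. The bound becomes $Cd^{1/3}(L\log d)^{2/3}$.

Otherwise, take $\delta=\delta_0$ and use $\log D_k\le d+k$. The bound becomes $C(d+L)$, and in this case $d\le\delta_0^{-2}d^{1/3}(L\log d)^{2/3}$. This proves part (i).

### 4.5 Lower Bound

Put
$$
\theta=4\varepsilon,\qquad g_\pm=N(\pm\theta e_1,I),\qquad \ell=\tfrac1{12}\log(1/\theta).
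$$
For small $\varepsilon$, we have $\mathrm{TV}(g_+,g_-)>2\varepsilon$. An $\varepsilon$-accurate estimator therefore identifies the sign with probability at least $2/3$.

If $\ell>d$, take $K=\mathbb R^d$. Pinsker's inequality then requires $n\ge c\theta^{-2}$. This proves part (ii) in this case, because $d^{1/3}L^{2/3}\le L$.

Assume now that $\ell\le d$, and define
$$
\kappa=(\ell/d)^{2/3},\qquad T=\kappa d=d^{1/3}\ell^{2/3}\in[\ell,d],\qquad y(x)=\frac\kappa2\big(|x|^2-d\big)-2\ell .
$$
Consider the shell
$$
\mathcal A=\{-3\ell\le y\le-\ell\}=\big\{\big||x|^2-d\big|\le2\sqrt{Td}\big\}.
$$
Bernstein's inequality gives $\phi(\mathcal A^c)\le2e^{-cT}$. Since $\int g_\pm^2/\phi=e^{\theta^2}$, the Cauchy–Schwarz inequality gives
$$
g_\pm(\mathcal A^c)\le Ce^{-cT}. \tag{7}
$$

The first lemma supplies the curvature of the facets.

**Lemma 4.4.** *For sufficiently small $\theta$, there are convex functions $\psi_\pm:\mathbb R^d\to\mathbb R$ such that $\Lambda_\pm=\exp(\psi_\pm+y)$ satisfies*
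$$
\Lambda_\pm(x)=e^{x_1^2/4}\big(e^{y(x)}+e^{2y(x)}\big)\pm\theta x_1\qquad(x\in\mathcal A). \tag{8}
$$

Let $\{(t_j,z_j)\}$ be a Poisson process on $\mathbb R\times\mathbb R^d$ with intensity
$$
\nu(dt,dz)=e^{-t-\kappa d/2-2\ell}\,dt\,\phi(z)\,dz,
$$
and define the random closed convex sets
$$
K_\pm=\bigcap_j\big\{x:\ t_j+\sqrt\kappa\,z_j\cdot x+\psi_\pm(x)\le0\big\}.
$$
These are curved analogues of Nazarov's random polytopes [19]. The exponential intensity comes from the Brown–Resnick construction of max-stable fields [11], and it makes the survival probabilities explicit.

Let $Z_\pm=\int g_\pm e^{-\Lambda_\pm}$ and $q_\pm=g_\pm e^{-\Lambda_\pm}/Z_\pm$. By (7) and (8),
$$
\mathbb E_{g_\pm}[\Lambda_\pm1_{\mathcal A}]\le Ce^{-\ell},\qquad 1-Z_\pm\le Ce^{-c\ell}. \tag{9}
$$
Let $\Pi_\pm$ be the law of $n$ independent draws from $g_\pm|K_\pm$, averaged over $K_\pm$. On the event $g_\pm(K_\pm)=0$, define the draws arbitrarily. The second lemma shows that these draws resemble independent draws from $q_\pm$.

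**Lemma 4.5.** *We have $\mathbb E\,g_\pm(K_\pm)=Z_\pm$ and*
$$
\mathrm{TV}(\Pi_\pm,q_\pm^{\otimes n})\le Ce^{-c\ell}+Cn^2e^{-cT}.
$$

Since $g_\pm=\phi\,e^{\pm\theta x_1-\theta^2/2}$, identity (8) gives $g_+e^{-\Lambda_+}=g_-e^{-\Lambda_-}$ throughout $\mathcal A$. Together with (7) and (9), this yields $\mathrm{TV}(q_+,q_-)\le Ce^{-cT}$. Hence
$$
\mathrm{TV}(\Pi_+,\Pi_-)\le Ce^{-c\ell}+Cn^2e^{-cT}. \tag{10}
$$

By (9) and Markov's inequality, $g_\pm(K_\pm)<\alpha$ has probability at most $Ce^{-c\ell}/(1-\alpha)$. This is at most $0.01$ when $\varepsilon_0$ is small. An $\varepsilon$-accurate estimator therefore forces $\mathrm{TV}(\Pi_+,\Pi_-)\ge0.3$. Since $T\ge\ell$ is large, (10) gives $n\ge e^{cT}$.

Finally, $\ell\ge L/24$ and $T\ge\ell$ imply $T\ge c(d^{1/3}L^{2/3}+L)$. This proves part (ii). $\square$

## 5 Conclusion

Estimating a Gaussian under unknown convex truncation takes $\exp(d^{1/3+o(1)})$ samples at small fixed accuracy, and the same amount of time suffices. The algorithm gains by weighting the data toward smaller radii. The lower bound shows that convex truncation can conceal the mean at every radius that a substantially smaller sample reaches.

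Two quantitative questions remain. Our exponents differ by a factor $(\log d)^{2/3}$, which comes from the number of Hermite coefficients. We have also not tracked the dependence on $\alpha$.

## Appendix A. Gaussian Preliminaries

### A.1 Standard Results

We use four published facts.

**(F1) Hypercontractivity [20].** If $f$ is a polynomial of degree at most $k$ and $q\ge2$, then $\|f\|_q\le(q-1)^{k/2}\|f\|$. In particular, every quadratic satisfies $\phi(|Q|>t\|Q\|)\le Ce^{-ct}$.

**(F2) Anti-concentration [4].** Every quadratic satisfies $\phi(|Q|<t\|Q\|)\le C\sqrt t$.

**(F3) Hermite expansions [20].** The operator $U_\rho$ is a contraction on every $L^q(\phi)$ with $q\ge1$, and $U_\rho h_\beta=\rho^{|\beta|}h_\beta$. A Lipschitz function $f=\sum_\beta f_\beta h_\beta$ satisfies $\sum_\beta|\beta|f_\beta^2=\mathbb E_\phi|\nabla f|^2$.

**(F4) Symmetrization and contraction [15].** Let $H$ be a feature map, let $S$ be a fixed set, and let $l$ be $1$-Lipschitz with $|l(0)|\le1$. The empirical average $\hat{\mathbb E}$ over $n$ independent draws satisfies
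$$
\mathbb E\sup_{|v|\le R}\big|(\hat{\mathbb E}-\mathbb E)[1_S\,l(v\cdot H)]\big|\le\frac{1+4R(\mathbb E|H|^2)^{1/2}}{\sqrt n}.
$$

### A.2 Comparison Lemma

**Lemma A.1.** *Let $g,g'\in\mathcal G(B)$, and let $Q$ be a quadratic.*

*(a) We have $c\|Q\|\le\|Q\|_{L^2(g)}\le C\|Q\|$. Moreover, $g(|Q|>t\|Q\|)\le Ce^{-ct}$ and $g(|Q|<t\|Q\|)\le C\sqrt t$.*

*(b) We have $\|\log(g/\phi)\|\le C$. For every Borel set $E$, we have $g(E)\le Cg'(E)^c$.*

*(c) If $f$ is a polynomial of degree at most $k$, where $k\ge1$, then $\|f\|_{L^2(g)}\le C^k\|f\|$.*

*(d) If $\|Q\|\le\eta\le c$, then $\|e^Q-1\|_{L^6(g)}\le C\eta$. If only $\mathrm{sd}(Q)\le\eta\le c$, then $e^Qg$ is proportional to a Gaussian within total variation $C\eta$ of $g$.*

*(e) If $\tilde g$ is Gaussian and $\mathrm{TV}(\tilde g,g)\le\eta\le c$, then $\|\log(\tilde g/g)\|\le C\eta$.*

*Proof.* (a) Write $Q=q_0+v\cdot x+x^TAx-\operatorname{tr}A$ with $A$ symmetric. Then
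$$
\|Q\|^2=q_0^2+|v|^2+2\|A\|_F^2 .
$$
For $g=N(m,V)$, the corresponding coefficients of $Q(m+V^{1/2}x)$ are
$$
q_0+v\cdot m+m^TAm+\langle A,V-I\rangle,\qquad V^{1/2}(v+2Am),\qquad V^{1/2}AV^{1/2}.
$$
This proves the upper norm bound. In coordinates that make $g$ standard, $\phi$ becomes $N(-V^{-1/2}m,V^{-1})\in\mathcal G(C)$, so the lower bound follows by symmetry. Facts (F1) and (F2) now give the probability bounds.

(b) For $Q=\log(g/\phi)$, we have $A=(I-V^{-1})/2$, $v=V^{-1}m$, and
$$
q_0=-\frac12\Big\{m^TV^{-1}m+\sum_i(\sigma_i^{-1}-1+\log\sigma_i)\Big\},
$$
where $\sigma_i\in[(1+B)^{-1},1+B]$ are the eigenvalues of $V$. Each summand lies between $0$ and $C(\sigma_i-1)^2$, so $\|Q\|\le C$. Applying (a) to $\log(g/g')$ gives $g(E)\le e^tg'(E)+Ce^{-ct}$ for all $t\ge0$. Take $e^t=g'(E)^{-1/2}$.

(c) Let $\|f\|=1$. By (F1), Markov's inequality, and (b),
$$
g(|f|>t)\le C(q^{k/2}/t)^{cq}.
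$$
Choose a constant $q\ge2$ with $cq\ge3$ and integrate the tail.

(d) The first claim follows from $|e^Q-1|\le|Q|e^{|Q|}$ and the tail bound in (a). For the second, subtract $\mathbb E_\phi Q$ and apply the first claim. The function $e^Qg$ is then an integrable exponential of a quadratic within $L^1$ distance $C\eta$ of $g$. Normalizing it proves the claim.

(e) Put $Q=\log(\tilde g/g)$. Then $\mathbb E_g|e^Q-1|\le2\eta$, so $g(|Q|\le8\eta)\ge1/2$. The last bound in (a) gives $\|Q\|\le C\eta$. $\square$

Let $H_k=(h_\beta)_{|\beta|\le k}$. If $g\in\mathcal G(B)$ and $g(K)\ge a$, part (c) gives
$$
\mathbb E_{g|K}|H_k|^2+\mathbb E_\phi|H_k|^2\le C^kD_k. \tag{11}
$$

## Appendix B. Proofs of the Propositions

### B.1 Proof of Proposition 3.3

The empirical mean belongs to $K$ by convexity. Whitening is affine equivariant up to an orthogonal map, and such maps preserve $\mathcal G(B)$. We may therefore analyze the procedure in coordinates where $g=\phi$.

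Then $p=g|K\le\phi/\alpha$, so $|\mathbb E_pQ|\le\|Q\|/\sqrt\alpha$ for every quadratic. It follows that $|\mathbb E_pX|\le C$ and $\|\mathrm{Cov}_p(X)-I\|_F\le C$. The marginal of $p$ in any unit direction has density at most $1/\alpha$, so $\mathrm{Cov}_p(X)\succeq\alpha^2I/12$.

We also have $\mathbb E_p|X|^4\le3d^2/\alpha$. By Chebyshev's inequality, $Cd^2$ draws estimate the mean and the covariance within $\alpha^2/24$, in Euclidean and Frobenius norm, with probability at least $0.99$. The Gaussian with these empirical moments then belongs to $\mathcal G(C)$. The symmetry noted in the proof of Lemma A.1(a) completes the proof. $\square$

### B.2 Proof of Proposition 3.4

Write $g=N(m,V)$. The precision matrix of $g_\lambda$ is $(1-\lambda^{-2})I+\lambda^{-2}V^{-1}$, and the linear coefficient of its log density is $V^{-1}m/\lambda$. Thus $g_\lambda\in\mathcal G(C)$.

For $Q=\log(g/\phi)$, we have
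$$
\mathrm{sd}\big(Q(\cdot/\lambda)-Q\big)\le2(\lambda-1)\,\mathrm{sd}(Q).
$$
Lemma A.1(b) and (d) give the total variation bound when $\lambda-1\le c$. Otherwise that bound is trivial.

Let $p=g|K$ and $W=w_\lambda/\mathbb E_pw_\lambda$, and let $\bar W$ be the average of $W$ over the batch. For any Borel set $E$,
$$
\left|\frac{\sum_iW(X_i)1_E(X_i)}{\sum_iW(X_i)}-\frac1M\sum_iW(X_i)1_E(X_i)\right|\le|1-\bar W| .
$$
Taking expectations bounds the resampling error by $(\mathbb E_pW^2/M)^{1/2}$. Since $\mathbb E_g[w_\lambda1_K]=g_\lambda(\lambda K)\,\mathbb E_gw_\lambda$, we have
$$
\mathbb E_pW^2\le a^{-2}\,\frac{\mathbb E_gw_\lambda^2}{(\mathbb E_gw_\lambda)^2}.
$$

Put $\Xi(t)=\log\mathbb E_ge^{-t|X|^2/2}$. For $t\ge0$, the value $\Xi''(t)$ is the variance of $|X|^2/2$ under a Gaussian with covariance at most $V$ and mean of norm at most $|m|$. Hence $\Xi''(t)\le Cd$. With $\tau=\lambda^2-1\le3(\lambda-1)$, the logarithm of the last fraction is
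$$
\Xi(2\tau)-2\Xi(\tau)+\Xi(0)\le C\tau^2d. \qquad\square
$$

### B.3 Proof of Proposition 3.5

A linear map commutes with dilation. Applying $V^{-1/2}$ and enlarging $s$ by a constant factor, we may assume that $g=N(m,I)$ with $|m|\le C$.

The function $D(x)=\mathrm{dist}(x,K)$ is convex. Outside $K$ it has a continuous unit gradient $u(x)$, which points away from the nearest point of $K$. Since $D(0)=0$, convexity gives $u(x)\cdot x\ge D(x)\ge0$.

Let $X\sim g$, $Y=X/\lambda$, and $t=\delta^{-1/2}\ge1$. Because $\partial_s(\lambda K)\subseteq\lambda\,\partial_sK$, it suffices to bound $\mathbb P(Y\in\partial_sK)$. We split this event according to whether $u(Y)\cdot Y$ exceeds $t$.

*Distant hyperplanes.* Fix $X$. The function $\lambda\mapsto\min\{D(X/\lambda),s\}$ is Lipschitz and takes values in $[0,s]$. Its derivative is $-\lambda^{-1}(u(Y)\cdot Y)1_{\partial_sK}(Y)$ almost everywhere. Integrating over $[1,1+\delta]$ gives
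$$
\mathbb E\big[(u(Y)\cdot Y)1_{\partial_sK}(Y)\big]\le2s/\delta .
$$
By Markov's inequality,
$$
\mathbb P\big(Y\in\partial_sK,\ u(Y)\cdot Y>t\big)\le2s/\sqrt\delta .
$$

*Nearby hyperplanes.* Fix $\lambda$. Let $\gamma=N(m/\lambda,I/\lambda^2)$ be the law of $Y$, and let
$$
E=\{x\in\partial_sK:u(x)\cdot x\le t\}.
$$
For $0\le r\le1/t$, define $R_r(x)=x+ru(x)$. Then $D(R_rx)=D(x)+r$. The gradient of a convex function is monotone, so $|R_rx-R_rx'|\ge|x-x'|$. Thus $R_r$ is injective and does not decrease Lebesgue measure. For $x\in E$,
$$
\log\frac{\gamma(R_rx)}{\gamma(x)}=-\lambda^2\Big\{r\,u(x)\cdot(x-m/\lambda)+\frac{r^2}2\Big\}\ge-C .
$$
Consequently, $\gamma(R_rE)\ge c\gamma(E)$.

The sets $R_{js}E$ for $j=0,\dots,\lfloor1/(st)\rfloor$ are disjoint, because their distances from $K$ lie in disjoint intervals. There are at least $1/(st)$ of them. Hence $\gamma(E)\le Cst=Cs/\sqrt\delta$. Adding the two contributions proves the proposition. $\square$

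## Appendix C. Proofs of the Lemmas for the Upper Bound

### C.1 Proof of Lemma 4.1

Lemma A.1(b) gives $g(S\cap K)\ge c_2$ for some $c_2=c_2(B,b)>0$. It follows that $\|Q^*\|\le R$ for some $R=R(B,b)$.

Let $\chi(t)=\log(1+e^t)$. On $K$, we have $p/(p+\phi)=\chi'(Q^*)$. Therefore
$$
\mathcal L_{S\cap K}(Q)-\mathcal L_{S\cap K}(Q^*)=\int_{S\cap K}(p+\phi)\big\{\chi(Q)-\chi(Q^*)-\chi'(Q^*)(Q-Q^*)\big\}.
$$
The integrand is nonnegative, $p\ge g$ on $K$, and $\chi''(t)\ge e^{-|t|}/4$.

Fix $Q$ with $\|Q\|\le R$. By Lemma A.1(a), the inequalities
$$
\max\{|Q|,|Q^*|\}\le C,\qquad |Q-Q^*|\ge c\|Q-Q^*\|
$$
hold outside a set of $g$-measure at most $c_2/2$. Thus
$$
\mathcal L_{S\cap K}(Q)-\mathcal L_{S\cap K}(Q^*)\ge c\|Q-Q^*\|^2. \tag{12}
$$

The Cauchy–Schwarz inequality gives
$$
|\mathcal L_S(Q)-\mathcal L_{S\cap K}(Q)|=\mathbb E_\phi[1_{S\setminus K}\,\chi(Q)]\le(1+R)\sqrt\xi .
$$
By (F4) and (11), the expected uniform deviation of the empirical objective from $\mathcal L_S$ is at most $Cd/\sqrt n\le\xi^{3/2}$. The deviation is therefore at most $\sqrt\xi$ with probability at least $1-\xi$. On this event, the left side of (12) at $\hat Q$ is at most $C\sqrt\xi$. $\square$

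### C.2 Proof of Lemma 4.2

By Lemma A.1(a) and (b), we can choose $\tau\in(0,1/8]$, depending only on $B,a,\xi_0$, such that $\phi(Q^*<\log\tau)\le\xi_0/4$. Define
$$
J(f)=\mathbb E_p|1-f|+\tau\,\mathbb E_\phi|f|,\qquad J_0=\int\min\{p,\tau\phi\}.
$$
The integrand of $J(f)$ is everywhere at least $\min\{p,\tau\phi\}$, and $p=0$ outside $K$. Hence
$$
J(f)-J_0\ge\tau\int_{K^c}|f|\,\phi,\qquad J(1_K)-J_0=\int_K(\tau\phi-p)_+\le\tau\xi_0/4. \tag{13}
$$

*Polynomial approximation.* As in [16], we pass through a third Gaussian. Write $g=N(m,V)$, and let $\bar g=N(0,\bar V)$, where $\bar V$ replaces each eigenvalue $\sigma_i$ of $V$ by $\max\{\sigma_i,1\}$. In one dimension, with $t=\sigma/\bar\sigma\le1$,
$$
\int\frac{N(m_1,\sigma)^2}{N(0,\bar\sigma)}=\{1-(1-t)^2\}^{-1/2}\exp\frac{m_1^2}{2\bar\sigma-\sigma}.
$$
For both $g$ and $\phi$, the variance ratios satisfy $t_i\ge(1+B)^{-1}$ and $\sum_i(1-t_i)^2\le B^2$. Multiplying over an eigenbasis gives
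$$
\int g^2/\bar g+\int\phi^2/\bar g\le C. \tag{14}
$$

Let $F=(1-\mathrm{dist}(\cdot,K)/s)_+$. This function is $(1/s)$-Lipschitz, and $|F-1_K|\le1_{\partial_sK}$. Let $f^\circ$ be its projection in $L^2(\bar g)$ onto the polynomials of degree at most $k$. By (F3),
$$
\|F-f^\circ\|_{L^2(\bar g)}\le C/(s\sqrt k).
$$
We have $p(\partial_sK)=0$, and $\phi(\partial_sK)\le C\zeta^c$ by Lemma A.1(b). Using (14) and $p\le g/a$, we obtain
$$
J(f^\circ)\le J(1_K)+C\zeta^c+C/(s\sqrt k)\le J(1_K)+\tau\xi_0/8
$$
when $\zeta$ is small and $C_0$ is large. Moreover, (14) and (F1) give $\|f^\circ\|^2\le C\|f^\circ\|_{L^4(\bar g)}^2\le C3^k$.

*Regression.* Minimize the empirical version of $J$, within $\tau\xi_0/16$, over the polynomials of degree at most $k$ with $\|f\|^2\le C3^k$. By (F4) and (11), a sample of size $(C_0^kD_k)^{O(1)}$ makes the uniform deviation at most $\tau\xi_0/32$ with probability at least $0.99$. The output then satisfies
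$$
J(\hat f)\le J(1_K)+\tau\xi_0/4 .
$$

Put $S=\{\hat f\ge1/2\}$. By (13), $\phi(S\setminus K)\le\xi_0$. Since $J(1_K)\le\tau$, we also have $p(S^c)\le2J(\hat f)\le4\tau\le1/2$. Thus $g(S\cap K)\ge a/2$, and Lemma A.1(b) gives $\phi(S\cap K)\ge b(B,a)$. $\square$

### C.3 Proof of Lemma 4.3

Before the change of coordinates, Lemma A.1(e) shows that the precision matrices of $g$ and $\hat g$ differ by at most $C\eta$ in Frobenius norm. The covariance of $\hat g$ is therefore at most $CI$. Consequently, the function $F$ from Appendix C.2 is $(C/s)$-Lipschitz in the coordinates where $\hat g=\phi$. We use these coordinates below. By (3),
$$
\|F-1_K\|^2\le\zeta+\eta,\qquad\phi(K)\ge a-\eta\ge3a/4 .
$$

*The smoothed indicator is large on a set of constant mass.* Since $(1-\rho^j)^2\le j(1-\rho)$, fact (F3) gives $\|U_\rho F-F\|^2\le C(1-\rho)/s^2=Cc_1$. For small $\zeta$, $\eta$, and $c_1$, it follows that
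$$
\|U_\rho1_K-1_K\|\le2\sqrt{\zeta+\eta}+\sqrt{Cc_1}\le\sqrt a/20 .
$$
By Chebyshev's inequality, $\phi(K\cap\{U_\rho1_K<0.9\})\le a/4$. Hence
$$
\phi(U_\rho1_K\ge0.9)\ge a/2. \tag{15}
$$

*Estimation of the smoothed indicator.* By Lemma A.1(e) and (d), we have $g=e^\Delta\phi$ with $\|\Delta\|\le C\eta$ and $\|e^\Delta-1\|_6\le C\eta$. In particular, $g\in\mathcal G(1)$. Define
$$
r=\frac{\hat a\,p}\phi=\frac{\hat a}{g(K)}1_Ke^\Delta .
$$
Then $\|r\|\le2$ and $|r-1_K|\le0.01+1.01|e^\Delta-1|$.

The Hermite coefficients of $r$ are $\hat a\,\mathbb E_ph_\beta$. Thus $\hat v$ is an unbiased estimate of the part of $U_\rho r$ of degree at most $k$. By (11), its expected squared $L^2$ error is at most $\eta^7$ for the stated $n$. The omitted part has norm at most $2\rho^k\le\eta^3$. With probability at least $1-\eta$, we therefore have
$$
\|\hat v-U_\rho r\|\le2\eta^3 .
$$

Pointwise,
$$
|\hat v-U_\rho1_K|\le|\hat v-U_\rho r|+0.01+1.01\,U_\rho|e^\Delta-1| .
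$$
Apply Markov's inequality to the square of the first term and to the sixth power of the last term. The set $E=\{|\hat v-U_\rho1_K|\ge0.2\}$ then satisfies $\phi(E)\le C\eta^6$.

*The window.* On $S\setminus E$, we have $U_\rho1_K>1/2$. By (5), $S\setminus\rho^{-1}K\subseteq E$. Also, every point of $\{U_\rho1_K\ge0.9\}\setminus E$ belongs to $S\cap\rho^{-1}K$. By (15), this intersection has mass at least $a/2-C\eta^6\ge a/4$. $\square$

## Appendix D. Proofs of the Lemmas for the Lower Bound

### D.1 Proof of Lemma 4.4

For $(u,v)\in\mathbb R\times[-3\ell,\infty)$, define
$$
R(u,v)=\theta\,ue^{-u^2/4}\frac{e^{-v}}{1+e^v},\qquad
\Psi_\pm(u,v)=\frac{u^2}4+\log(1+e^v)+\log\{1\pm R(u,v)\}.
$$
Put $\omega(v)=e^v/(1+e^v)^2\le1/4$. The sum of the first two terms of $\Psi_\pm$ has Hessian $\mathrm{diag}(1/2,\omega)\succeq\omega I$. Its derivative in $v$ is at least $\omega$.

The function $ue^{-u^2/4}$ and its first two derivatives are bounded. The function $f(v)=e^{-v}/(1+e^v)$ satisfies $|f'|+|f''|\le Cf$ and
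$$
f/\omega=e^{-2v}+e^{-v}\le2e^{6\ell}=2\theta^{-1/2}.
$$
Thus $R$ and all its derivatives of order at most two are bounded by $C\sqrt\theta\,\omega(v)$. For small $\theta$, the function $\log(1\pm R)$ is well defined, and its gradient and Hessian have norm at most $\omega/2$. Hence $\Psi_\pm$ is convex and is increasing in $v$.

Set
$$
\psi_\pm(x)=\Psi_\pm\big(x_1,\max\{y(x),-3\ell\}\big).
$$
The first argument is linear and the second is convex, so $\psi_\pm$ is convex. On $\mathcal A$, the second argument equals $y(x)$. Expanding $\exp(\psi_\pm+y)$ there gives (8). $\square$

### D.2 Proof of Lemma 4.5

Fix a sign and omit it from the notation. A point $x$ belongs to $K$ exactly when the Poisson process has no point in
$$
C_x=\{(t,z):t+\sqrt\kappa\,z\cdot x+\psi(x)>0\}.
$$
Integrating first in $t$ gives
$$
\nu(C_x)=e^{-\kappa d/2-2\ell}\,\mathbb E_{z\sim\phi}\,e^{\sqrt\kappa z\cdot x+\psi(x)}=\Lambda(x).
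$$
Thus $\mathbb P(x\in K)=e^{-\Lambda(x)}$, and Fubini's theorem gives $\mathbb Eg(K)=Z$.

For $C_x\cap C_{x'}$, the same integration produces the minimum of two exponentials. Bounding that minimum by their geometric mean gives
$$
\nu(C_x\cap C_{x'})\le\sqrt{\Lambda(x)\Lambda(x')}\;e^{-\kappa|x-x'|^2/8}.
$$
For independent $X,X'\sim g$, we have $\mathbb Ee^{-\kappa|X-X'|^2/4}=(1+\kappa)^{-d/2}$. The Cauchy–Schwarz inequality, (9), and $\kappa\le1$ therefore yield
$$
\mathbb E\big[\nu(C_X\cap C_{X'})1_{\mathcal A}(X)1_{\mathcal A}(X')\big]\le\mathbb E_g[\Lambda1_{\mathcal A}]\,(1+\kappa)^{-d/4}\le Ce^{-T/8}. \tag{16}
$$

Let $X_1,X_2,\dots$ be independent draws from $g$, independent of the Poisson process. We compare two rules for retaining them.

1. Retain $X_i$ when $X_i\in K$. The first $n$ retained points have law $\Pi$.
2. Retain each $X_i$ independently with probability $e^{-\Lambda(X_i)}$. The first $n$ retained points have law $q^{\otimes n}$.

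Under either rule, each point is rejected with marginal probability $1-Z$. By Markov's inequality, fewer than $n$ of the first $2n$ points are retained with probability at most $2(1-Z)$.

Condition on $X_1,\dots,X_{2n}$, and put
$$
C_i'=C_{X_i}\setminus\bigcup_{j\le2n,\ j\ne i}C_{X_j}.
$$
These sets are disjoint. The indicators $I_i$ that they contain no Poisson point are therefore independent, with means $e^{-\nu(C_i')}$.

The $i$-th decision of the first rule differs from $I_i$ with probability at most $\nu(C_{X_i}\setminus C_i')$. The mean of the $i$-th decision of the second rule differs from that of $I_i$ by at most the same amount. Hence the conditional laws of the two decision vectors are within total variation
$$
2\sum_{i\ne j}\nu(C_{X_i}\cap C_{X_j}).
$$

Use this bound when all $2n$ points lie in $\mathcal A$, and use the bound $1$ otherwise. Averaging and applying (16) gives
$$
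\mathrm{TV}(\Pi,q^{\otimes n})\le4(1-Z)+2n\,g(\mathcal A^c)+Cn^2e^{-T/8}.
$$
The lemma now follows from (7) and (9). $\square$
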